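# Neural Scaling Laws for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard explanation of neural scaling laws holds that the dataset exponent, the model-size exponent and the decay exponent of the kernel spectrum are equal, and are fixed by the dimension of a data manifold. We determine all three for ReLU teacher-student networks and **every** compactly supported input distribution, throughout the range of exponents below one. Each region of input space carries an explicit amount of loss and has three explicit learning times, one for each resource. These give the cumulative learning curves up to logarithmic factors, uniformly in the distribution. The model-size law holds for random feature networks of finite width and any fixed depth. It involves a new quantity, which measures how the important regions cluster. Model-data duality follows for manifolds of dimension above three, but fails for multifractal cascades, and we find the sharp bounds on its failure. Optimizing all the weights restores the spectral exponent and cannot exceed it.

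---

Bahri, Dyer, Kaplan, Lee and Sharma [1] attribute the slow power laws of deep learning to a model resolving its input space ever more finely. For random feature models with kernel eigenvalues $\lambda_i\propto i^{-1-\alpha_K}$, they use the replica method and a symmetry between data and features to predict

$$\alpha_D=\alpha_P=\alpha_K\propto 1/d .$$

Here $\alpha_D$ and $\alpha_P$ are the exponents of the loss in dataset size and model size, and $d$ is the dimension of the data manifold. They name the absence of a precise definition of this manifold as a limitation of the theory.

What takes the place of $d$ when the data have clusters, rare regions, or a dimension that varies from point to point? Does the spectrum still determine the loss? Are parameters and examples still interchangeable?

We answer these questions for ReLU networks, assuming only that the inputs are bounded.

## 1 Scaling laws without a data manifold

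### 1.1 The loss carried by a cube

Let $\mu$ be the input distribution, and divide input space into dyadic cubes of all sizes. On a cube $Q$ of side $\ell(Q)$, a wide random ReLU teacher differs from an affine function by about $\ell(Q)^{3/2}$. A student that leaves $Q$ unresolved should therefore pay $\mu(Q)\ell(Q)^3$. We call this the weight of $Q$.

### 1.2 Three learning times

Different resources resolve the cubes in different orders.

- **Eigenfunctions, and freely placed neurons,** take the cubes in order of decreasing weight.
- **Examples** resolve a cube when they land in it, which takes about $1/\mu(Q)$ draws.
- **Random neurons** help inside a region only if their kinks cross it. About $P\ell$ of $P$ neurons cross a region of side $\ell$, however much data it holds. The cubes in that region compete for those neurons.

The three orders agree on homogeneous data, and in general they do not. The main difficulty is to prove that competition for kinks is the only obstacle for random neurons. A kink crosses the whole input space, so each neuron affects many distant cubes at once.

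### 1.3 Summary of contributions

1. We give nonasymptotic two-sided formulas for the cumulative loss as a function of dataset size and of model size, for every input distribution (Theorem 1).
2. We prove that networks of fixed depth with all weights optimized follow the spectral law (Theorem 1).
3. We identify $3/\alpha_K$ and $3/\alpha_D$ as Rényi dimensions of different orders, and characterize when they agree (Theorem 2).
4. We find the sharp limits on the differences between the exponents. The prediction of [1] on manifolds is a special case (Theorem 3).

### 1.4 Related works

Exponents proportional to $1/d$ were proposed in [1–3]. Spectral learning curves have been derived by statistical mechanics [4], for Gaussian data and features [5], and under concentration assumptions on the eigenfunctions [6]. Optimal Sobolev rates for uniformly random design points appear in [7].

It is known that the spectrum need not determine a learning curve [8]. The discrete models of Hutter [9] and Michaud et al. [10] write the loss as a sum over items learned at different times, and our cubes play the role of those items. Sous and Winer [11] obtain asymmetric scaling laws in a model with sparse features. These works posit the items or the sparsity, whereas here they are derived from the network.

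The closest general approximation bounds for random features are those of Bach [12] and Rudi and Rosasco [13]. They use the largest leverage score, or resample features according to leverage. Our argument needs only an averaged leverage estimate, and it has a matching lower bound. To our knowledge, no formula for the model-size exponent on general data was known, even for one hidden layer.

The spectral part of our result is essentially known. It uses the adaptive partitions of Birman and Solomyak [14], which Kesseböhmer and Niemann [15] connected to multifractal spectra. Takhanov [16] studies related kernel dimensions on fractals. The relation between nearest-neighbor moments and Rényi dimensions, which reappears in our formula for $\alpha_D$, goes back to work on chaotic attractors [17].

We also borrow the Radon representation of ReLU networks [18], the two-point estimate behind projection theorems [19], repeated Monte Carlo correction of a residual [20], the use of random biases to count kinks [21], and volume sampling [22].

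## 2 Three scaling exponents

Let $\mu$ be any probability measure on $[0,1)^n$, and let $\sigma(z)=\max(z,0)$. All proofs are in the supplement.

### 2.1 Teacher and students

The teacher $F$ is a centered Gaussian field whose reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{(n+3)/2}([0,1]^n)$, with an equivalent norm.

This covers the infinitely wide ReLU network of any fixed depth with Gaussian weights and input $(x,1)$. On the sphere $S^n$, its kernel has eigenvalues $O(k^{-n-3})$ in degree $k$, and of exactly this order for even $k$ [23; 24, Corollary 2]. The inputs project to a compact subset of an open hemisphere, from which every Sobolev function has an even extension.

Fix a depth $H\ge1$. We study four curves, measuring squared error in $L^2(\mu)$ and averaging over all randomness.

- $L_K(N)=\sum_{i>N}\lambda_i$ is the tail of the spectrum of the teacher's covariance on $L^2(\mu)$.
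- $L_D(N)$ is the loss of kernel interpolation from $N$ independent examples, using the teacher's kernel. This is also the Bayes loss.
- $L_P(N)$ is the infinite-data loss of the best affine readout of an independent random network of width $N$. The network is $h_0(x)=x$ and
$$h_k(x)=N^{-1/2}\big(\sigma(g_{ki}\cdot h_{k-1}(x)+b_{ki})\big)_{i\le N},\qquad k=1,\dots,H,$$
with standard Gaussian weights and biases. The readout sees only $h_H$ and has $N+1$ parameters.
- $L_T(N)$ is the infinite-data loss of the best fully connected ReLU network with at most $H$ hidden layers and $N$ parameters. All weights may depend on $F$.

For one hidden layer, $L_D$ and $L_P$ are the two resolution-limited losses of [1, Section 2.3], apart from the readout bias. We define
$$\alpha_\bullet=\liminf_{N\to\infty}\frac{-\log L_\bullet(N)}{\log N}.$$

### 2.2 Learning curves

Sums and counts below run over dyadic cubes in $[0,1)^n$ of positive mass, and inclusions allow equality. Put
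$$W(Q)=\mu(Q)\ell(Q)^3,\qquad \operatorname{rank}_R(Q)=\#\{Q'\subset R: W(Q')\ge W(Q)\}.$$
The learning times are
$$\tau_K(Q)=\tau_T(Q)=\operatorname{rank}_{[0,1)^n}(Q),\qquad \tau_D(Q)=\frac1{\mu(Q)},\qquad \tau_P(Q)=\max_{R\supset Q}\frac{\operatorname{rank}_R(Q)}{\ell(R)} .$$
If each cube contributed its weight until its learning time, the loss accumulated by time $N$ would be
$$S_\bullet(N)=\sum_Q W(Q)\min\{N,\tau_\bullet(Q)\}.$$

**Theorem 1.** *There is a constant $C$, depending only on $n$, $H$ and the norm equivalence for $\mathcal H$, such that for every $\mu$, every $N\ge3$ and each $\bullet\in\{K,T,D,P\}$,*
$$L_\bullet(N)\le C(\log N)^C\,\frac{S_\bullet(N)}N,\qquad S_\bullet(N)\le C(\log N)^C\Big(1+\sum_{k=1}^N L_\bullet(k)\Big). \tag{1}$$
*Consequently,*
$$\min\{\alpha_\bullet,1\}=\sup\Big\{a\in[0,1]:\ \sum_Q W(Q)\,\tau_\bullet(Q)^a<\infty\Big\}. \tag{2}$$

Summing the first inequality shows that $1+\sum_{k\le N}L_\bullet(k)$ and $S_\bullet(N)$ agree up to logarithmic factors. No power law is assumed.

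### 2.3 Which dimension sets the exponent

For $0<q<1$, the upper Rényi dimension of $\mu$ is
$$d(q)=\frac{\beta(q)}{1-q},\qquad \beta(q)=\limsup_{k\to\infty}\frac1k\log_2\sum_{\ell(Q)=2^{-k}}\mu(Q)^q .$$
Smaller values of $q$ give more influence to rare regions.

**Theorem 2.** *Suppose $\alpha_K<1$. Then $\alpha_D,\alpha_P\le\alpha_K=\alpha_T$, and*
$$\alpha_K=\frac{3}{d\big(1/(1+\alpha_K)\big)},\qquad \alpha_D=\frac3{d(1-\alpha_D)} .$$
*We have $\alpha_D=\alpha_K$ if and only if $d(q)$ is constant on $[1-\alpha_K,1)$.*

*If in addition $\mu(Q)=O(\ell(Q))$, then $\alpha_D\le\alpha_P\le\alpha_K$. For such data, constancy of $d(q)$ on that interval is necessary and sufficient for all three exponents to agree.*

### 2.4 Duality

Write $d_\bullet=3/\alpha_\bullet$ for the dimension one would infer from each exponent. Let $m$ be any number such that every cube $R$ contains $O((\ell(R)/\rho)^m)$ cubes of side $\rho$ and positive mass. The choice $m=n$ is always allowed.

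**Theorem 3.** *If $\alpha_K<1$, then*
$$d_K\le d_P\le d_K+\Big(1-\frac{d_K}m\Big),\qquad d_K\le d_D\le d_K+3\Big(1-\frac{d_K}m\Big).$$
*For $m=n$, each upper bound is attained at every value of $d_K\in(3,n)$. The upper bound on $d_P$ is attained by a distribution with $d_D=d_K$.*

Duality is thus exact when the data fill their support, in the sense that $d_K=m$. In general it holds up to a bounded additive error in the dimension. Since $d_T=d_K$, learning the features saves less than one unit of dimension over drawing them at random.

## 3 Examples

### 3.1 Manifolds and regular fractals

Let $\mu$ be supported on a compact $C^1$ manifold of dimension $d>3$, with a nonzero absolutely continuous part. We may take $m=d$. A part of $\mu$ with bounded density gives $\beta(q)\ge d(1-q)$, and counting cubes gives the reverse inequality. Hence
$$\alpha_D=\alpha_P=\alpha_K=\alpha_T=3/d .$$
This proves the prediction of [1] for students of any fixed depth. The same argument applies to Ahlfors regular measures of any real dimension $d>3$.

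### 3.2 Multifractal data

Suppose each cube passes fixed fractions $p_1,\dots,p_{2^n}$ of its mass to its children, and that $\alpha_K<1$. Then $\alpha_P=\alpha_K$ (Section E). Here $d(q)$ is the Rényi entropy of $(p_i)$ in bits, which is strictly decreasing unless the nonzero $p_i$ are equal. Apart from that case,
$$\alpha_D<\alpha_P=\alpha_K .$$
For instance, take ten coordinates whose binary digits are independent and equal to one with probability $0.1$. Then $\alpha_P\approx0.50$ and $\alpha_D\approx0.46$.

### 3.3 Clustered data

Section F constructs distributions made of small clusters with much internal structure. Examples land in these clusters often, but random kinks seldom cross them, and
$$\alpha_P<\alpha_D=\alpha_K=\alpha_T .$$
Duality can therefore fail in either direction, and learned features can strictly improve the exponent.

## 4 Discussion

The symmetry in [1] exchanges the formulas for the two losses, but it also exchanges the distribution of the data with that of the features. For ReLU networks the first assigns a region its mass, and the second assigns it roughly its diameter. This difference accounts for the failures of duality above.

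The two curves also determine the best joint scaling. Among rules that know $\mu$ and choose a readout of width $P$ from $D$ labels, the least loss lies between $\max\{L_D(D),L_P(P)\}$ and $L_D(D)+L_P(P)$. For the upper bound, project the posterior mean onto the student's features and apply the Pythagorean theorem.

### 4.1 Limitations

Formula (2) does not distinguish exponents above one. The range below one is the one described as typical in [1]. Our constants depend on the ambient dimension, and we have not optimized the logarithms. The teacher is Gaussian and the labels are noiseless. Finally, $L_T$ is a global optimum, and we do not claim that gradient descent finds it.

## 5 Outlook

All three learning times depend only on unlabeled data. They suggest measuring rare regions and clustering separately when forecasting a learning curve, since a single intrinsic dimension merges these effects. They also leave a concrete question about training: does gradient descent move enough kinks into small clusters to raise the exponent from $\alpha_P$ to $\alpha_K$?

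---

# Supplemental Material

## A Preliminaries

In Sections A–D, constants depend only on the quantities allowed in Theorem 1. Since $L_\bullet\lesssim1$ and $S_\bullet\ge1$, we may assume that $N$ is large. Define
$$G_\bullet(u)=\sum_{\tau_\bullet(Q)>u}W(Q).$$
Then $S_\bullet(N)=\int_0^NG_\bullet(u)\,du\ge NG_\bullet(N)$. Also $S_K\le S_P$, because $\tau_K\le\tau_P$.

Call a cube *negligible at level $N$* if $\ell(Q)<1/N$ or $W(Q)<N^{-n-2}$. These cubes have total weight $O(N^{-2})$. The others fall into $O(\log N)$ *weight classes* $t\le W(Q)<2t$.

We use the following covering twice. Fix a class and a number $u$. Take the maximal cubes $R$ of side at least $1/N$ for which
$$M_R:=\#\{Q\subset R:W(Q)\ge t\}>u\,\ell(R). \tag{S1}$$
They are disjoint, and they contain every cube of the class with $\tau_P>u$. The total weight of the latter cubes is therefore at most $2t\sum_RM_R$.

**Lemma 1.** *Suppose $R$ contains $M$ cubes of weight at least $t$. Then $M'\gtrsim M/\log(2/t)$ of them have a common side $\rho$ and carry functions $\psi_Q$ with disjoint supports such that*
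$$\psi_Q=\rho^{3/2}\text{ on }Q,\qquad \Big\|\sum c_Q\psi_Q\Big\|_{\mathcal H}\lesssim|c| .$$
*Every fixed subspace $V\subset L^2(\mu|_R)$ of dimension at most $M'/2$ satisfies $\mathbb E\operatorname{dist}(F,V)^2\gtrsim tM'$.*

*Proof.* The sides satisfy $\rho^3\ge t$, so there are $O(\log(2/t))$ of them. Choose the most frequent side, and then a fixed fraction of those cubes whose triples are disjoint. Let $\psi_Q$ be $\rho^{3/2}$ times a rescaled smooth bump supported in $3Q$.

For integers $j\ge0$ we have $\|\sum c_Q\psi_Q\|_{H^j}^2\lesssim\rho^{n+3-2j}|c|^2$. Interpolation gives the bound in $\mathcal H$. The squared norm in $L^2(\mu|_R)$ is at least $t|c|^2$. By the min-max principle, the covariance of $F$ on $L^2(\mu|_R)$ has $M'$ eigenvalues $\gtrsim t$. The mean squared distance to $V$ is at least the sum of the eigenvalues after the first $\dim V$. ∎

**Lemma 2.** *Let $h$ map $[0,1]^n$ into a Hilbert space, and let $\varepsilon\in[0,1]$. Suppose that on each cube of side $\ell\ge\varepsilon$, $h$ is uniformly within $\kappa\ell^{3/2}$ of an affine map. Then for $u\ge1$, the squared singular values of $v\mapsto\langle v,h\rangle\in L^2(\mu)$ after the first $Cu$ sum to $O(\kappa^2(G_K(u)+\varepsilon^3))$.*

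*Proof.* Starting from the unit cube, subdivide each cube that has $\tau_K\le u$ and side at least $2\varepsilon$. At most $u$ cubes are subdivided. Replacing $h$ by an affine map on each resulting piece gives an operator of rank $O(u)$. Its squared Hilbert–Schmidt error is at most $\kappa^2$ times the total weight of the pieces. ∎

The Sobolev embedding $\mathcal H\subset C^{1,1/2}$ shows that the teacher's feature map $x\mapsto K(x,\cdot)\in\mathcal H$ satisfies this hypothesis with $\varepsilon=0$ and $\kappa\lesssim1$.

For $\bullet\in\{K,T,P\}$ we will prove
$$G_\bullet(CN\log^2N)\lesssim L_\bullet(N)\log^2N+N^{-2}. \tag{S2}$$
This implies the second inequality in (1). To see this, split $\int_0^NG_\bullet$ into intervals of length $C\log^2N$, use monotonicity of $G_\bullet$, and apply (S2) at each large $k\le N$.

## B Proof of Theorem 1: spectrum and trained networks

**Upper bounds.** Lemma 2 gives $L_K(CN)\lesssim G_K(N)\le S_K(N)/N$.

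For $L_T$, let $\phi$ be a random first-layer neuron. Its second moment operator also has reproducing kernel space $\mathcal H$, so it is comparable to the teacher's covariance as a quadratic form. Let $e_r$ be the elementary symmetric polynomials of its eigenvalues. The Gram determinant of $r$ independent copies of $\phi$ has mean $r!\,e_r$.

Following [22], choose $r=2N$ neurons with density proportional to this determinant. By the base-times-height formula, the mean squared distance from a fresh neuron to their span is $(r+1)e_{r+1}/e_r$. Each monomial of $e_{r+1}$ has at least $N+1$ indices above $N$, so
$$(N+1)e_{r+1}\lesssim L_K(N)\,e_r .$$
If $e_r=0$, fewer than $r$ neurons already span almost every neuron. In both cases,
$$L_T(CN)\lesssim L_K(N). \tag{S3}$$

**Lower bounds.** Consider a weight class that contains a cube with $\tau_K>CN\log^2N$. There are then $M>CN\log^2N$ cubes of weight at least $t$. Apply Lemma 1 to the unit cube. By choosing $C$ large, we make $M'$ exceed any desired multiple of $N\log N$.

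The norm bound in Lemma 1 shows that the covariance of $F$ dominates $c^2\sum\psi_Q\otimes\psi_Q$ for some $c>0$. So in law
$$F=F'+c\sum\zeta_Q\psi_Q,$$
where the $\zeta_Q$ are independent standard Gaussians, independent of $F'$. Draw independent points $x_Q$ from $\mu$ conditioned on $Q$. For every $f$,
$$\|F-f\|_{L^2(\mu)}^2\ge t\rho^{-3}\,\mathbb E_x\sum_Q|F(x_Q)-f(x_Q)|^2 .$$

Condition on $F'$ and these points. There are polynomially many architectures, and each has pseudodimension at most $v=O(N\log N)$ [25]. By Sauer's lemma, each produces at most $(eM'/v)^v$ patterns $(\mathbf 1[f(x_Q)>F'(x_Q)])_Q$.

For a fixed pattern, each $\zeta_Q$ independently has the opposite sign and modulus at least one with probability greater than $0.15$. This happens for at least $M'/10$ cubes, except with probability $e^{-c'M'}$. A union bound covers all patterns with probability at least $1/2$. Hence
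$$L_T(N)\gtrsim tM'\gtrsim tM/\log N .$$
The class has weight at most $2tM$. Summing over classes proves (S2) for $T$, and (S3) gives it for $K$. ∎

## C Proof of Theorem 1: dataset size

The loss $L_D$ is the mean conditional variance of $F(x)$ given the labels.

**Upper bound.** Draw $N$ points. In each occupied cube $Q$, choose a simplex of maximal volume among its points, within their affine hull. Let $I_Q$ index its vertices, so that $|I_Q|\le n+1$. By Cramer's rule, every other sample point in $Q$ is an affine combination of the vertices with coefficients in $[-1,1]$.

Let $v_i$ be the variance of $F(x_i)$ given the other labels. The local affine approximation of the feature map gives $v_i\lesssim\ell(Q)^3$ whenever $x_i\in Q$ and $i\notin I_Q$. There are three cases.

- If such cubes are arbitrarily small, then $v_i=0$.
- If there is a smallest one, then $i\in I_{Q'}$ for its child $Q'$ containing $x_i$.
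- If there is none, then $i\in I_{[0,1)^n}$.

In each case $v_i\lesssim\sum_{Q:\,i\in I_Q}\ell(Q)^3$. By exchangeability,
$$NL_D(N-1)=\mathbb E\sum_iv_i\lesssim\sum_Q\ell(Q)^3\min\{1,N\mu(Q)\}=S_D(N).$$

**Lower bound.** The conditional variance at $x$ is the supremum of $f(x)^2$ over unit vectors $f\in\mathcal H$ that vanish on the sample. A bump shows that it is $\gtrsim r^3$ if the ball $B(x,r)$, $r\le1$, contains no sample point. Summing a geometric series,
$$\sum_{k=0}^{N-1}L_D(k)\gtrsim r^3\int\min\Big\{N,\frac1{\mu(B(x,r))}\Big\}\,d\mu(x). \tag{S4}$$

Fix a side $\rho\ge1/N$. Put $J=\lceil(n+2)\log_2N\rceil$ and $r=\rho/J$. For a non-negligible cube $Q$ of side $\rho$, let $Q_i$ be its $ir$-neighborhood, with $Q_0=Q$. Since $\mu(Q)\ge2^{-J}$, some $i<J$ has $\mu(Q_{i+1})\le2\mu(Q_i)$.

The integral in (S4) over this $Q_i$ is at least $\min\{N\mu(Q),1/2\}$. These sets have bounded overlap as $Q$ varies. Summing over $Q$ and over the $O(\log N)$ sides gives
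$$S_D(N)\lesssim1+\log^4N\sum_{k=0}^{N-1}L_D(k).\qquad∎$$

## D Proof of Theorem 1: model size

### D.1 Counting kinks

**Lemma 3.** *There are decreasing events $\mathcal E_k$, depending on the first $k$ layers and of probability $1-O(N^{-2})$, on which the following hold. The map $h_k$ has bounded supremum and Lipschitz constant on $[0,1]^n$. On every cube of side $\ell\ge1/N$, its coordinates span a space of dimension $O(N\ell\log N)$, and it is within $O(\ell^{3/2}\log N)$ of an affine map.*

*Proof.* We use induction on $k$. Except with exponentially small probability, the weight matrix and bias vector of layer $k$ have norm $O(\sqrt N)$. This gives the first claim.

The map $h_{k-1}$ is affine on each of at most $(N+1)^{nH}$ polyhedra. On each one, the gradient of $g_{ki}\cdot h_{k-1}$ is Gaussian with bounded covariance. By a union bound, all preactivations are $O(\sqrt{\log N})$-Lipschitz with probability $1-O(N^{-2})$.

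Now condition on the weights. The biases are independent and have bounded density. So the preactivations have a zero in a given cube independently, each with probability $O(\ell\sqrt{\log N})$. Call such a neuron *kinked* on that cube. Chernoff's inequality and a union bound over $O(N^n)$ cubes show that, with probability $1-O(N^{-2})$, every cube of side $\ell\ge1/N$ has $O(N\ell\log N)$ kinked neurons.

On the cube, every other neuron is zero or an affine function of $h_{k-1}$. This proves the dimension bound. A kinked neuron has size $O(\ell\sqrt{\log N})$ there, so setting all kinked neurons to zero changes $h_k$ by $O(\ell^{3/2}\log N)$. The error inherited from $h_{k-1}$ grows by a constant factor. ∎

### D.2 Lower bound

Fix a weight class and use the covering (S1) with $u=CN\log^2N$. On $\mathcal E_H$, the student's functions restricted to $R$ form a space of dimension $O(N\ell(R)\log N)$. For large $C$, this is at most half of the number $M'\gtrsim M_R/\log N$ in Lemma 1.

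The teacher is independent of the student, and the cubes $R$ are disjoint. Hence
$$L_P(N)\gtrsim\frac t{\log N}\sum_RM_R .$$
Summing over classes proves (S2) for $P$.

### D.3 A sampling lemma

Set $\lambda=S_P(N)/N\ge1/N$ and $J=\lceil\log_2N\rceil$. For a finite list $\Phi=(\phi_i)$ in a Hilbert space, define
$$\|f\|_\Phi^2=\min_c\Big\|f-\sum c_i\phi_i\Big\|^2+\lambda|c|^2 .$$
This is a Hilbert norm. It lies between the distance to the span of $\Phi$ and $\|f\|$, and it decreases as the list grows.

**Lemma 4.** *Let $\phi$ be a random vector, let $\xi$ be a real random variable, and put $f=\mathbb E[\xi\phi]$. If $\Phi'$ is a fixed list $\Phi$ together with $p$ independent copies of $\phi$, then*
$$\mathbb E\|f\|_{\Phi'}^2\le p^{-1}\,\mathbb E\big[\xi^2(\|\phi\|_\Phi^2+\lambda)\big].$$

*Proof.* Give the new vectors the coefficients $\xi_i/p$. Then
$$\|f\|_{\Phi'}^2\le\Big\|f-p^{-1}\sum\xi_i\phi_i\Big\|_\Phi^2+\lambda p^{-2}\sum\xi_i^2 .$$
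The mean of the first term is the variance of a sample average. ∎

### D.4 Decomposing a neuron

In D.4 and D.5 we assume that $n\ge3$ is odd, so that $s=(n+3)/2$ is an integer. This costs nothing. Appending zero coordinates changes neither the neurons on the data nor the weights and learning times. By the trace theorem, $\mathcal H$ extends boundedly to the corresponding Sobolev space in the larger dimension.

For $w=(\theta,b)\in S^{n-1}\times\mathbb R$, put $\sigma_w(x)=\sigma(\theta\cdot x-b)$. We say that $w$ *meets* a set if the hyperplane $\theta\cdot x=b$ does. For $f\in C_c^\infty(\mathbb R^n)$, define
$$Af(w)=\int\sigma_w\,(-\Delta)^sf\,dx=-\int_{\theta\cdot x=b}(-\Delta)^{s-1}f .$$
For a suitable positive multiple $\nu$ of $d\theta\,db$, the Radon inversion formula gives the first identity below (see [18]). Pairing it with $(-\Delta)^sf$ gives the second:
$$f=\int Af(w)\,\sigma_w\,d\nu(w),\qquad \|Af\|_{L^2(\nu)}=\|(-\Delta)^{s/2}f\|_2 . \tag{S5}$$

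Let $\omega$ be $\nu$ restricted to $|b|\le4\sqrt n$. Define $U:L^2(\omega)\to L^2(\mu)$ by $U\xi=\int\xi(w)\sigma_w\,d\omega$. Extend functions in $\mathcal H$ boundedly with support in $(-1,2)^n$. Then (S5) factors the inclusion $\mathcal H\to L^2(\mu)$ as $U$ times a bounded operator. The teacher's covariance is therefore at most $CUU^*$, and for every list $\Phi$,
$$\mathbb E_F\|F\|_\Phi^2\lesssim Z_\Phi:=\int\|\sigma_w\|_\Phi^2\,d\omega(w). \tag{S6}$$

**Local pieces.** Choose a nonzero real, radial, smooth function $\eta$ supported in the unit ball. Put $\gamma=\eta*(-\Delta)^s\eta$, and normalize $\eta$ so that $\int_0^\infty\hat\gamma(\rho z)\,d\rho/\rho=1$ for $z\ne0$. Define
$$\psi_{y,\rho}=\rho^{3/2}\eta\Big(\frac{\cdot-y}\rho\Big),\qquad a_{y,\rho}=A\psi_{y,\rho},\qquad d\pi=\frac{dy\,d\rho}{\rho^{n+1}} .$$
These functions have three properties.

1. We have $|a_{y,\rho}|\lesssim\rho^{-1/2}$, and $a_{y,\rho}(w)=0$ unless $w$ meets $B(y,\rho)$. Both follow from the hyperplane formula for $A$.

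2. For every $\xi\in L^2(\nu)$, we have $\int|\langle\xi,a_{y,\rho}\rangle|^2d\pi\le\|\xi\|^2$. Indeed, Plancherel's theorem and the normalization make the $\psi_{y,\rho}$ a Parseval frame for the norm $\|(-\Delta)^{s/2}\cdot\|_2$, and $A$ is an isometry for that norm.

3. There is a Schwartz function $\chi$ such that
$$\sigma_w=\sigma_w*\chi+\int_{\rho\le1}a_{y,\rho}(w)\,\psi_{y,\rho}\,d\pi .$$
To check this Calderón formula, put $\hat\chi(z)=1-\int_0^1\hat\gamma(\rho z)\,d\rho/\rho$, and let subscripts denote mass-preserving dilation. Integration in $y$ gives $\sigma_w*\gamma_\rho\,d\rho/\rho$. Now use $\int_\varepsilon^1\gamma_\rho\,d\rho/\rho=\chi_\varepsilon-\chi$ and let $\varepsilon\to0$.

**Truncation by learning time.** For $-1\le j\le J$, let $\mathcal Q_j=\{Q:\tau_P(Q)\le2^j\}$. Its cubes have side at least $2^{-j}$, so it is finite and $\mathcal Q_{-1}$ is empty. Applying the definition of $\tau_P$ to its lightest member inside $R$ gives
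$$\#\{Q\in\mathcal Q_j:Q\subset R\}\le2^j\ell(R). \tag{S7}$$
Let $\Omega_j$ be the union of the boxes $3Q\times(\ell(Q)/2,\ell(Q)]$ over $Q\in\mathcal Q_j$, and set
$$\Pi_j=\int_{\Omega_j}a_{y,\rho}\otimes a_{y,\rho}\,d\pi,\qquad \Lambda_j(w)=\int_{\Omega_j}a_{y,\rho}(w)^2\,d\pi .$$
The functions $a_{y,\rho}$ used here are supported where $\omega=\nu$. By property 2, $\Pi_j$ is a contraction on $L^2(\omega)$, and its kernel satisfies $\|\Pi_j(w,\cdot)\|^2\le\Lambda_j(w)$. Thus $\Lambda_j$ plays the role of a leverage score.

Since $Ua_{y,\rho}=\psi_{y,\rho}$, property 3 gives
$$U=U_0+U\Pi_j+B_j . \tag{S8}$$
Here $U_0$ has kernel $(\sigma_w*\chi)(x)$. The kernel $r_{j,w}(x)$ of $B_j$ is the integral in property 3 over the complement of $\Omega_j$.

If $x\in Q\in\mathcal Q_j$, the scales $\rho\in(\ell(Q)/2,\ell(Q)]$ contribute nothing to $r_{j,w}(x)$. If $x\in Q\notin\mathcal Q_j$, they contribute $O(\ell(Q))$, and only when $w$ meets $5Q$. A sum of distinct dyadic numbers is at most twice its largest term. Together with property 1, this gives
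$$\|r_{j,w}\|_{L^2(\mu)}^2\lesssim\sum_{Q\notin\mathcal Q_j}\mu(Q)\ell(Q)^2\,\mathbf 1[w\text{ meets }5Q],\qquad \Lambda_j(w)\lesssim\sum_{Q\in\mathcal Q_j}\frac{\mathbf 1[w\text{ meets }5Q]}{\ell(Q)} .$$

**The two-point estimate.** Put $\delta(Q,Q')=\operatorname{diam}(Q\cup Q')$. Then
$$\omega\{w\text{ meets }5Q\text{ and }5Q'\}\lesssim\frac{\ell(Q)\ell(Q')}{\delta(Q,Q')}.$$
To see this, suppose $\ell(Q)\le\ell(Q')$. The direction $\theta$ must lie in a set of measure $O(\ell(Q')/\delta)$, and then $b$ must lie in an interval of length $O(\ell(Q))$.

For any $Q$, (S7) shows that $O(2^jr)$ members of $\mathcal Q_j$ have $\delta(Q,Q')\le r$. None has $\delta<2^{-j}$. Summing over dyadic $r$ gives $\sum_{Q'\in\mathcal Q_j}1/\delta(Q,Q')\lesssim J2^j$. Therefore, for $0\le j\le J$,
$$\int\Lambda_j(w)\|r_{j-1,w}\|^2d\omega\lesssim J2^jG_P(2^{j-1})\lesssim JN\lambda,\qquad \int\|r_{J,w}\|^2d\omega\lesssim G_P(N)\le\lambda . \tag{S9}$$

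### D.5 The first layer

By rejection sampling, each first-layer neuron is, with a fixed positive probability, of the form $c\,\sigma_w$ with $c\ge1$ and $w$ distributed as normalized $\omega$. Except with exponentially small probability, we thus obtain $J$ independent batches of $p\asymp N/J$ such neurons. Dropping the factors $c$ and the remaining neurons only increases $\|\cdot\|_\Phi$.

Fix a list $\Phi$, and let $\Phi'$ be obtained by adding one batch. For an operator $X:L^2(\omega)\to L^2(\mu)$, define
$$[X]^2=\mathbb E\sum_i\|Xe_i\|_{\Phi'}^2,$$
where $(e_i)$ is an orthonormal basis. This norm is at most the Hilbert–Schmidt norm, and it does not increase under right multiplication by a contraction. Also $[U]^2=\mathbb EZ_{\Phi'}$.

Let $\Lambda\ge1$. If an operator $M$ on $L^2(\omega)$ has a kernel with $\|M(w,\cdot)\|^2\lesssim\Lambda$ for all $w$, then summing Lemma 4 over a basis gives
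$$[UM]\lesssim\epsilon:=\sqrt{(\Lambda/p)(Z_\Phi+\lambda)} . \tag{S10}$$
This applies to $U_0$. Indeed, multiply the uniformly smooth functions $\sigma_w*\chi$ by a fixed cutoff and use (S5). This writes $U_0=UM$ with a bounded kernel $M$.

Let $I_j$ be multiplication by $\mathbf 1[\Lambda_j>\Lambda]$ for $-1\le j\le J$, and let $I_{J+1}$ be the identity. Since $\Pi_j$ is a contraction, (S10) gives
$$[U\Pi_j]\le[U(1-I_j)\Pi_j]+[UI_j\Pi_j]\le C\epsilon+[UI_j].$$
Multiply (S8) at index $j-1$ on the right by $I_j$. We obtain
$$[UI_j]\le[UI_{j-1}]+C\epsilon+\|B_{j-1}I_j\|_{\rm HS},\qquad 0\le j\le J+1 . \tag{S11}$$
This is the central step. Neurons whose leverage is too large at one resolution are passed to the preceding resolution. The coefficient of $[UI_{j-1}]$ is exactly one, so the errors only add.

By Markov's inequality and (S9), $\|B_{j-1}I_j\|_{\rm HS}^2\lesssim JN\lambda/\Lambda$ for all these $j$, provided $\Lambda\le N$. Since $I_{-1}=0$, summing (S11) yields
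$$[U]\le CJ\epsilon+CJ\sqrt{JN\lambda/\Lambda}.$$
Take $\Lambda=cp/J^2$ with $c$ small. Squaring gives
$$\mathbb EZ_{\Phi'}\le\tfrac12Z_\Phi+CJ^6\lambda .$$
After $J$ batches, the initial value $O(1)$ contributes $O(1/N)=O(\lambda)$. Write $\Phi_k$ for the list of neurons in layer $k$, without the factor $N^{-1/2}$. By (S6),
$$\mathbb E\|F\|_{\Phi_1}^2\lesssim J^6\lambda . \tag{S12}$$

### D.6 Further layers

The readout has a bias, so we now work in $L^2(\mu)$ modulo constants. The bound (S12) remains true there. Condition on the first $k$ layers and assume $\mathcal E_k$. Write $h=h_k$, and let $\phi=\sigma(g\cdot h+b)$ be a neuron of the next layer.

Since $h$ is bounded and Lipschitz, Gaussian comparison gives $\mathbb E\sup_x|g\cdot h(x)|\lesssim1$. Choose a constant $C_0$ that this supremum exceeds with probability at most $1/12$. On the event
$$\mathcal A=\{\sup_x|g\cdot h(x)|\le C_0\le b\},$$
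we have $\phi=g\cdot h$ modulo constants. The Cauchy–Schwarz inequality and the Gaussian fourth moment give
$$\Gamma:=\mathbb E[\mathbf 1_{\mathcal A}\,gg^T]\succeq\tfrac12\,\mathbb P(b\ge C_0)\,\mathrm{Id}.$$
Hence $v\cdot h=\mathbb E[\xi\phi]$ with $\xi=\mathbf 1_{\mathcal A}\,g^T\Gamma^{-1}v$.

Put $\Theta_\Phi=\mathbb E_g\|g\cdot h\|_\Phi^2$. Lemma 4 and the Gaussian fourth moment show that adding $p$ neurons to $\Phi$ gives
$$\mathbb E\|v\cdot h\|_{\Phi'}^2\lesssim\frac{|v|^2}p(\Theta_\Phi+\lambda). \tag{S13}$$

Split the layer into $J+1$ batches of size $p\asymp N/J$. We have $\Theta_\Phi=\sum_i\|v_i\cdot h\|_\Phi^2$, where the $v_i$ are the right singular vectors of $v\mapsto v\cdot h$. Apply (S13) to the first $cp$ of them, with $c$ small. By Lemmas 2 and 3, the others contribute at most
$$CJ^2\big(G_K(c'p)+N^{-3}\big)\lesssim J^3\lambda .$$
Thus $\mathbb E\Theta_{\Phi'}\le\frac12\Theta_\Phi+CJ^3\lambda$. After $J$ batches, $\mathbb E\Theta_\Phi\lesssim J^3\lambda$.

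A combination $f$ of $\Phi_k$ with coefficient vector $c$ equals $\sqrt Nc\cdot h$. Applying (S13) with the last batch gives $\mathbb E\|f\|_{\Phi_{k+1}}^2\lesssim J^4\lambda|c|^2$. Choose the $c$ that attains $\|F\|_{\Phi_k}$. It is independent of layer $k+1$, so averaging over that layer,
$$\mathbb E\|F\|_{\Phi_{k+1}}^2\le2\|F-f\|^2+2\,\mathbb E\|f\|_{\Phi_{k+1}}^2\lesssim J^4\|F\|_{\Phi_k}^2 .$$
The complement of $\mathcal E_k$ contributes $O(N^{-2})$. Starting from (S12), we conclude that
$$L_P(N)\lesssim(\log N)^{4H+2}\,S_P(N)/N .$$
This completes the proof of (1).

### D.7 From curves to exponents

If $\sum W\tau^a<\infty$ with $a\le1$, then $\min\{N,\tau\}\le N^{1-a}\tau^a$ gives $S(N)=O(N^{1-a})$. By (1), $\alpha\ge a$.

Conversely, let $a<a'<\min\{\alpha,1\}$. The second inequality in (1) gives $G(N)\le S(N)/N=O(N^{-a'})$. Summing over dyadic ranges of $\tau$ gives $\sum W\tau^a<\infty$. This proves (2). ∎

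## E Proof of Theorem 2

From here on, constants may depend on $\mu$. Formula (2) gives $\alpha_P\le\alpha_K=\alpha_T$. The posterior mean from $N$ examples lies in a space of dimension at most $N$ that is independent of $F$. So $L_D\ge L_K$ and $\alpha_D\le\alpha_K$.

**The two dimensions.** Put $q=1/(1+a)$. If $\sum W^q<\infty$, then $\tau_K\lesssim W^{-q}$, so $\sum W\tau_K^a\lesssim\sum W^q$. Conversely, if $\sum W\tau_K^a<\infty$, then the $k$th largest weight is $O(k^{-1-a})$, so $\sum W^{q'}<\infty$ for all $q'>q$. By (2), $\alpha_K$ and $\alpha_D$ are therefore the convergence thresholds in $a$ of
$$\sum_Q\mu(Q)^{1/(1+a)}\ell(Q)^{3/(1+a)}\qquad\text{and}\qquad\sum_Q\mu(Q)^{1-a}\ell(Q)^3 . \tag{S14}$$

A series $\sum\mu(Q)^q\ell(Q)^u$ converges if $\beta(q)<u$ and diverges if $\beta(q)>u$. The function $\beta$ is convex and satisfies $0\le\beta(q)\le n(1-q)$, so it is continuous on $(0,1]$. Both exponents are thus positive, and
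$$\beta\Big(\frac1{1+\alpha_K}\Big)=\frac3{1+\alpha_K},\qquad \beta(1-\alpha_D)=3 .$$
These are the stated formulas.

**Equality.** If $\alpha_D=\alpha_K=\alpha$, then $\beta$ agrees with the line $3(1-q)/\alpha$ at the three points $1-\alpha<1/(1+\alpha)<1$. By convexity, it agrees with that line on $[1-\alpha,1]$.

Conversely, if $d(q)$ is constant on $[1-\alpha_K,1)$, its value is $3/\alpha_K$. Then $\beta(1-a)<3$ for all $a<\alpha_K$, so $\alpha_D\ge\alpha_K$.

**The case $\mu(R)\lesssim\ell(R)$.** Fix a weight class at level $N$, and use the covering (S1) with $u=N$. The $M_R$ cubes counted in $R$ have $O(\log N)$ different sides. So at most $Cu'\mu(R)\log N$ of them have mass at least $1/u'$. For $u'=cN/\log N$ with $c$ small, this is at most $M_R/2$.

The others have $\tau_D>u'$, so $t\sum_RM_R\le2G_D(u')$. Summing over classes,
$$G_P(N)\lesssim G_D(cN/\log N)\log N+N^{-2}.$$
By (2), $\alpha_P\ge\alpha_D$. ∎

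**The example of Section 3.2.** Let $a<\alpha_K$ and $q=1/(1+a)$. Self-similarity and (S14) give $\sum_{Q\subset R}W(Q)^q\lesssim W(R)^q$. In particular $\operatorname{rank}_R(Q)\lesssim(W(R)/W(Q))^q$. Since $1-aq=q$,
$$\sum_QW(Q)\tau_P(Q)^a\lesssim\sum_R\ell(R)^{-a}W(R)^{aq}\sum_{Q\subset R}W(Q)^q\lesssim\sum_R\mu(R)\ell(R)^{3-a}<\infty .$$
Hence $\alpha_P=\alpha_K$.

## F Proof of Theorem 3

The lower bounds are in Theorem 2. For the upper bounds, take $q<1$ slightly above $1/(1+\alpha_K)=d_K/(d_K+3)$. By (S14), there are $O(t^{-q})$ cubes of weight at least $t$.

Put $q_m=m/(m+3)$. Inside a cube $R$, the number of cubes of weight at least $t$ is also at most
$$C\sum_{\rho\text{ dyadic}}\min\{(\ell(R)/\rho)^m,\ \rho^3/t\}\lesssim(\ell(R)^3/t)^{q_m}.$$
Taking $R$ to be the unit cube shows that $m\ge d_K>3$.

**Model size.** Since $3q_m>1$, a cube of weight about $t$ has
$$\tau_P\lesssim\sup_{\ell>0}\frac{\min\{t^{-q},(\ell^3/t)^{q_m}\}}\ell=t^{-q-(1-q/q_m)/3}.$$
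The cubes of weight about $t$ have total weight $O(t^{1-q})$. So the series in (2) converges when $a\,[q+(1-q/q_m)/3]<1-q$. Letting $q\downarrow d_K/(d_K+3)$ gives $d_P\le d_K+1-d_K/m$.

**Dataset size.** For $0<a\le1$, the cubes of side $\rho$ and weight about $t$ contribute at most
$$C\min\{t^{-q},\rho^{-m}\}\;t\,(\rho^3/t)^a$$
to the series in (2). Since $m>3a$, the sum over $\rho$ is $O(t^{1-q-a+3aq/m})$. So the series converges when $a(1-3q/m)<1-q$. The same limit gives $d_D\le d_K+3-3d_K/m$.

**Sharpness.** Fix $z\in(3/n,1)$ and $x,y\ge0$ with $x+y/3=1-z$. For $j\ge1$, put
$$R_j=2^{-j-\lfloor xj^2\rfloor},\qquad N_j=2^{n\lfloor zj^2\rfloor},\qquad M_j\propto2^{-j-yj^2},\qquad\sum_jM_j=1 .$$
Divide $[R_j,2R_j)^n$ into $N_j$ equal cubes, and place an atom of mass $M_j/N_j$ at the center of each. These $N_j$ cubes have total weight $E_j=2^{-3j^2+O(j)}$. Their learning times satisfy
$$\tau_K\ge N_j,\qquad \tau_P\ge N_j/R_j,\qquad \tau_D=N_j/M_j .$$
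By (2), $d_K\ge nz$, $d_P\ge nz+x$ and $d_D\ge nz+y$.

Now consider the two series (S14). Within block $j$, the contributions of successive sides form a geometric sequence from the whole block down to these $N_j$ cubes. Below that side they decay geometrically. The whole blocks and their ancestors, which are the cubes $[0,2^{-k})^n$, contribute a convergent sum.

Up to factors polynomial in $j$, the remaining terms are $(E_jN_j^a)^{1/(1+a)}$ in the first series and $E_j(N_j/M_j)^a$ in the second. They are summable for $a<3/(nz)$ and $a<3/(nz+y)$, respectively. Hence $d_K=nz$ and $d_D=nz+y$.

Taking $x=0$ attains the upper bound on $d_D$. Taking $y=0$ gives $d_D=d_K$ and $d_P\ge d_K+1-d_K/n$, which attains the upper bound on $d_P$. ∎
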